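\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}^1}
\newcommand{\D}{\mathbb{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\mathrm{Diff}^\omega_+(\mathbb{T}^1)}
\DeclareMathOperator{\md}{mod}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{The Cost of Control on the Group of Circle Diffeomorphisms and the Conformal Modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agrachev and Sarychev proposed a system with three scalar controls on the circle as a model of a neural network with a continuum of layers. We ask how long a control this system needs in order to produce a given diffeomorphism. The answer is a conformal invariant. Up to universal multiplicative and additive constants, the least length equals the reciprocal of the largest modulus of a ring to which the diffeomorphism extends univalently. The same invariant describes the diffeomorphisms produced by small controls. It also gives, uniformly in the number of points, the cost of steering a finite ensemble and the optimal value of the training problem.
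\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

A residual neural network with many thin layers can be modelled by a control system. Time labels the layers, the controls are the weights, and the input-output map is the end-point diffeomorphism of the flow. When the weights are bounded, the duration of the process plays the role of the {\it depth} of the network.

One of the models introduced by Agrachev and Sarychev in \cite{AS22} is the system
\begin{equation}\label{sys}
\dot\varphi=u_0(t)+u_1(t)\sin\varphi+u_2(t)\sin 2\varphi,\qquad \varphi\in\T=\mathbb{R}/2\pi\mathbb{Z}.
\end{equation}
They proved that it steers each finite ensemble of points to any equally ordered one, and that its flows $P^u_t$ approximate all orientation preserving diffeomorphisms. Since the required controls may become complicated as the ensemble grows, they pose the training problem with a penalty. For a finite set $X\subset\T$ and a map $c:\T\to\T$ its optimal value is
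\begin{equation}\label{bolza}
J(X,\beta)=\inf_u\left\{\frac12\sum_{x\in X}\mathrm{dist}\big(P^u_T(x),c(x)\big)^2+\frac\beta2\int_0^T|u(t)|^2dt\right\}.
\end{equation}

Which property of the input-output map does this penalty measure? Equivalently, given a diffeomorphism $h$, how large is the least length $\ell(h)$ of a control which produces it? We prove that
\[
1+\ell(h)\ \asymp\ 1+\frac1{m(h)},
\]
where $m(h)$ is the largest modulus of a ring adjacent to the circle, of arbitrary shape, to which $h$ extends univalently. The sign $\asymp$ means that the ratio of the two sides lies between absolute positive constants. Thus the estimate is sharp for each individual target, and not merely for the worst target in a class.

We mention only the work closest to this question. Lie algebraic methods give approximate controllability in groups of diffeomorphisms \cite{AS20,AS22,AK,JC}; for cubic equations on the line see also \cite{Pan}. They give no bound for the length which stays finite as the error tends to zero. Exact controllability is known for controls which depend on the state \cite{AC,AT}. The least depth is treated as a geodesic distance in \cite{CLLS}, and for the ReLU family on the line it is estimated by the total variation of $\log h'$ \cite{LLS}. System \eqref{sys} behaves differently: $\ell$ is unbounded on every $C^\infty$-neighborhood of the identity (Remark \ref{rem_smooth}). A discrete relative of our formula is the theorem that word length in Thompson's group $T$ is comparable to the size of the reduced tree diagram \cite{BCST}.

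The main results are the two-sided estimate (Theorem \ref{thm_main}) and its counterpart for small controls (Theorem \ref{thm_small}). We apply them to finite ensembles and to problem \eqref{bolza} (Corollaries \ref{cor_ens} and \ref{cor_bolza}). We also restate the estimate as a travelling salesman problem in the hyperbolic plane (Theorem \ref{thm_tsp}) and find the cost of the flows of the Lie brackets $\sin k\varphi\,\partial/\partial\varphi$ (Theorem \ref{thm_br}). The methods belong to one complex variable, and nothing is claimed in higher dimensions.

\section{Cost of a diffeomorphism and modulus of univalence}

\subsection{The cost}

Admissible controls $u=(u_0,u_1,u_2)$ are integrable functions of time, and $|u|$ is the Euclidean norm. We write $\Diff$ for the group of orientation preserving real analytic diffeomorphisms of $\T$. The letter $C$ denotes absolute constants, which may change from line to line.

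\begin{defn}[cost]
The cost of a map $h:\T\to\T$ is
\[
\ell(h)=\inf\left\{\int_0^T|u(t)|\,dt\ \Big|\ P^u_T=h\right\},\qquad \inf\emptyset=+\infty .
\]
\end{defn}

By a change of time, $\ell$ does not depend on $T$ and one may assume $|u|$ to be constant. Concatenation and reversal of controls give
\[
\ell(h_2\circ h_1)\le\ell(h_1)+\ell(h_2),\qquad \ell(h^{-1})=\ell(h).
\]
The rotation $R_a(\varphi)=\varphi+a$ costs at most $\min(|a|,\pi)$.

We identify $\T$ with the boundary of the unit disc $\D$ by $z=e^{i\varphi}$. The centre of $\D$ is denoted by $O$, while $h(0)$ stands for the image of the point $\varphi=0$. The disc carries the hyperbolic metric $2|dz|/(1-|z|^2)$, with distance $d$.

The field $\sin\varphi\,\partial/\partial\varphi$ extends to $\D$ as $\dot z=(z^2-1)/2$. Its flow consists of conformal automorphisms and moves $O$ along a diameter with unit speed. Each automorphism $M$ of $\D$ is an element of this flow composed with two rotations. Hence
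\begin{equation}\label{mob}
\ell(M)\le 2\pi+d(O,M(O)).
\end{equation}

\subsection{The modulus}

A {\it collar} is a domain $A=\D\setminus K$, where $K\subset\D$ is a compact connected set containing $O$. It is conformally equivalent to exactly one round collar
\[
A_\delta=\{e^{-\delta}<|z|<1\}=\{0<\im\varphi<\delta\},\qquad 0<\delta\le\infty,
\]
and we put $\md A=\delta$.

\begin{defn}[modulus of univalence]
A diffeomorphism $h\in\Diff$ is univalent on a collar $A$ if it continues analytically to an injective holomorphic map $A\to\D\setminus\{O\}$. The supremum of $\md A$ over such collars is denoted by $m(h)$.
\end{defn}

Each $h\in\Diff$ is univalent on a thin round collar, so $0<m(h)\le\infty$. Composition with rotations does not change $m$.

If $h$ is univalent on $A$, then $h(A)$ is a doubly connected domain in $\D\setminus\{O\}$ which contains a thin round collar. So $h(A)$ is a collar of the same modulus, and $h^{-1}$ is univalent on it.

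Next let $h_1$ be a conformal map of a round collar onto $A$ which preserves the boundary component $\T$. By reflection it defines an element of $\Diff$, and we may assume $h_1(0)=0$. Putting $h_2=h\circ h_1$, we get for each $\delta<m(h)$ a representation
\begin{equation}\label{round}
h=h_2\circ h_1^{-1},\qquad h_1,h_2\ \text{univalent on }A_\delta,\qquad h_1(0)=0 .
\end{equation}

\begin{thm}[cost and modulus]\label{thm_main}
There is a constant $C$ such that for every $h\in\Diff$
\begin{equation}\label{main}
\frac1{28}\left(\frac1{m(h)}-1\right)\le\ell(h)\le C\left(1+\frac1{m(h)}\right).
\end{equation}
All other maps $\T\to\T$ have infinite cost.
\end{thm}

Because of the additive constants, \eqref{main} says nothing about short controls. These are governed by the same invariant.

\begin{thm}[small controls]\label{thm_small}
For a sequence $h_n\in\Diff$ one has $\ell(h_n)\to0$ if and only if $m(h_n)\to\infty$ and $h_n(0)\to0$.
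\end{thm}

We prove the lower bound in Section \ref{sec_low} and Theorem \ref{thm_small} in Section \ref{sec_small}. In Section \ref{sec_up} the upper bound is deduced from Theorem \ref{thm_small}.

\section{Lower bound for the cost via capacities}\label{sec_low}

The capacity $\cp K$ of a compact set $K\subset\D$ is the infimum of the Dirichlet integrals $\int_\D|\nabla v|^2$ over Lipschitz functions $v$ with compact support in $\D$ such that $v\ge1$ on $K$. It is invariant under automorphisms of $\D$. Taking the maximum of two test functions shows that it is subadditive.

If $K$ is connected and contains $O$, then the component $A(K)$ of $\D\setminus K$ adjacent to $\T$ is a collar. By the Dirichlet principle and conformal invariance,
\begin{equation}\label{cap}
\cp K=\frac{2\pi}{\md A(K)} .
\end{equation}

\begin{lem}\label{lem_sub}
For $h_1,h_2\in\Diff$,
\[
\frac1{m(h_2\circ h_1)}\le\frac1{m(h_1)}+\frac1{m(h_2)} .
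\]
\end{lem}

\begin{proof}
Let $h_i$ be univalent on a collar $B_i$. Put $K_1=\D\setminus h_1(B_1)$ and $K_2=\D\setminus B_2$. Both sets contain $O$, so their union is connected. The collar $B=A(K_1\cup K_2)$ lies in $h_1(B_1)\cap B_2$. Hence $h_2\circ h_1$ is univalent on the collar $h_1^{-1}(B)$, whose modulus equals $\md B$. By \eqref{cap} and subadditivity, $1/\md B\le1/\md B_1+1/\md B_2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm_main}]
Regard \eqref{sys} as an equation on the cylinder $\mathbb{C}/2\pi\mathbb{Z}$. For $|\im\varphi|\le2$ the absolute value of its right-hand side is at most
\[
(1+\cosh^22+\cosh^24)^{1/2}|u|\le28|u| .
\]
If the control has length at most $1/28$, then the trajectories starting in $|\im\varphi|<1$ remain in $|\im\varphi|<2$. The end-point map is holomorphic and injective. Since trajectories cannot cross the real circle, it maps $A_1$ into $\D\setminus\{O\}$. Its modulus of univalence is therefore at least $1$.

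A control of length $L$ splits into at most $28L+1$ such pieces. So $P_T^u\in\Diff$, and Lemma \ref{lem_sub} gives $1/m(P^u_T)\le28L+1$.
\end{proof}

The same argument in the strip $|\im\varphi|\le b+1$ shows that $m(P^u_T)\ge b$ for all sufficiently short controls. This proves the ``only if'' part of Theorem \ref{thm_small}.

\section{Diffeomorphisms of large modulus. Small controls}\label{sec_small}

We say that $h_n\to\id$ {\it on every strip} if, for each $b>0$, suitable lifts of all but finitely many $h_n$ extend holomorphically to $|\im\varphi|<b$ and converge there uniformly to the identity. This property is preserved by composition and inversion. Convergence {\it on every disc} $|x|<R$ is defined in the same way for germs at $0\in\mathbb{C}$.

\begin{prop}\label{prop_loc}
If $h_n\in\Diff$ and $h_n\to\id$ on every strip, then $\ell(h_n)\to0$.
\end{prop}

Assuming the proposition, we finish the proof of Theorem \ref{thm_small}. Let $h$ be univalent on $A_\delta$, $\delta<\infty$. Its lift $h(\varphi)=\varphi+\sum_{k\in\mathbb{Z}}c_ke^{ik\varphi}$, where $c_{-k}=\bar c_k$, is holomorphic for $|\im\varphi|<\delta$. For $0<y<\delta$ the function
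\[
x\mapsto\im h(x+iy)=y-2\sum_{k\ge1}\sinh(ky)\im(c_ke^{ikx})
\]
is positive. Its Fourier coefficients are therefore bounded by its mean value $y$. Letting $y\to\delta$ we get $|c_k|\le\delta/\sinh k\delta$ for $k\ge1$. Hence for $|\im\varphi|\le b<\delta$
\[
|h(\varphi)-\varphi-h(0)|\le4\sum_{k\ge1}\frac{\delta e^{kb}}{\sinh k\delta},
\]
and the right-hand side tends to $0$ as $\delta\to\infty$.

Now let $m(h_n)\to\infty$ and $h_n(0)\to0$. Represent $h_n$ in the form \eqref{round} with $\delta_n\to\infty$. Both factors converge to the identity on every strip, so $\ell(h_n)\to0$. This proves Theorem \ref{thm_small}.

Any $h$ can be made to fix $\varphi=0$ by a rotation of cost at most $\pi$. So the theorem has the following consequence.

\begin{cor}\label{cor_base}
There is $\delta_0>0$ such that $m(h)\ge\delta_0$ implies $\ell(h)\le\pi+1$.
\end{cor}

We prove Proposition \ref{prop_loc} first for odd diffeomorphisms, that is, for those which commute with $\sigma(\varphi)=-\varphi$.

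\subsection{Odd diffeomorphisms}

For $u_0=0$ the substitution $x=\cos\varphi$ turns \eqref{sys} into
\begin{equation}\label{cubic}
\dot x=-(1-x^2)(u_1+2u_2x).
\end{equation}
The right-hand side is an arbitrary real polynomial of degree at most $3$ which vanishes at $\pm1$. We compare \eqref{cubic} with the Abel equation
\begin{equation}\label{abel}
\dot x=a_2(t)x^2+a_3(t)x^3,\qquad a_2,a_3\in L^\infty([0,1],\mathbb{R}).
\end{equation}

\begin{lem}\label{lem_abel}
Let real analytic germs $g_n(x)=x+O(x^2)$ converge to the identity on every disc. Then, for large $n$, $g_n$ is the germ of the time-one map of an equation \eqref{abel}, whose coefficients tend to $0$ in $L^\infty$ as $n\to\infty$.
\end{lem}

The lemma is proved in the Appendix.

Let odd diffeomorphisms $h_n$ converge to the identity on every strip. The function $\cos h_n(\varphi)$ is even and periodic, so it equals $H_n(\cos\varphi)$ with $H_n$ real analytic. The cosine maps strips onto ellipses which exhaust $\mathbb{C}$. Hence $H_n\to\id$ on every disc. For large $n$ the map $h_n$ fixes $0$ and $\pi$, so $H_n(\pm1)=\pm1$.

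Apply Lemma \ref{lem_abel} to $g_n=(H_n-H_n(0))/H_n'(0)$, and let $G_t$ be the flow of the resulting equation. For large $n$ it is defined on $[-1,1]$, and $G_1=g_n$ there by analyticity. Put
\[
\Phi_t=\alpha_tG_t+\gamma_t,
\]
with the real numbers $\alpha_t,\gamma_t$ determined by $\Phi_t(\pm1)=\pm1$. Then $\Phi_0=\id$ and $\Phi_1=H_n$. The functions $\alpha_t-1$, $\gamma_t$, $\dot\alpha_t$, $\dot\gamma_t$ tend to $0$ in $L^\infty$ as $n\to\infty$. The flow $\Phi_t$ is generated by the field
\[
V_t(x)=\dot\alpha_t\xi+\dot\gamma_t+\alpha_t(a_2\xi^2+a_3\xi^3),\qquad \xi=(x-\gamma_t)/\alpha_t,
\]
which vanishes at $x=\pm1$. So it has the form \eqref{cubic} with $u_1,u_2\to0$ in $L^\infty$.

For the control $(0,u_1,u_2)$ we obtain $\cos P^u_1=\cos h_n$. Both diffeomorphisms are odd and preserve $[0,\pi]$, so they coincide. Thus $\ell(h_n)\to0$.

\subsection{Reduction to odd diffeomorphisms}

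We use Arnold's theorem on circle maps (\cite{Arn}, \cite[Annexe]{Her}) in the following form. The idea of using it to factorize diffeomorphisms is due to Herman.

\medskip
\noindent{\it Let $\omega/2\pi$ be a quadratic irrational and let $b,\eta>0$. There is $\eta'>0$ with the following property. If $F\in\Diff$ is holomorphic and $|F-\id|<\eta'$ in the strip $|\im\varphi|<2b$, then
\[
R_\lambda\circ F=\chi\circ R_\omega\circ\chi^{-1}
\]
for some $\lambda\in\mathbb{R}$ with $|\lambda-\omega|<\eta$ and some $\chi\in\Diff$, which is holomorphic and satisfies $|\chi-\id|<\eta$ in the strip $|\im\varphi|<b$.}
\medskip

Fix such an $\omega>0$, and let $h_n\to\id$ on every strip. Below we omit the index $n$ and the composition sign. Put
\[
\sigma_a=R_a\sigma R_{-a}=R_{2a}\sigma,\qquad \tau=h\sigma h^{-1}.
\]
Then $\sigma\tau\to\id$ on every strip. Arnold's theorem and a diagonal argument give, for large $n$, numbers $a\to\omega/2$ and diffeomorphisms $\chi$, converging to the identity on every strip, such that
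\[
\sigma_a\tau=\chi R_\omega\chi^{-1}.
\]

Since $\sigma_a$ and $\tau$ are involutions, $\sigma_a$ conjugates their product to its inverse. So $\varsigma=\chi^{-1}\sigma_a\chi$ satisfies $\varsigma(\varphi+\omega)=\varsigma(\varphi)-\omega$. The continuous map $\varphi\mapsto\varsigma(\varphi)+\varphi$ is invariant under an irrational rotation and hence constant. Thus $\varsigma=\sigma_{a'}$, where we can take $a'\to\omega/2$. It follows that
\[
\chi^{-1}\tau\chi=\sigma_{a'}R_\omega=\sigma_{a'-\omega/2}.
\]
Therefore the diffeomorphisms
\[
q_1=R_{-a}\chi R_{a'},\qquad q_2=R_{\omega/2-a'}\chi^{-1}h
\]
commute with $\sigma$. They converge to the identity on every strip, and
\[
h=R_a\,q_1\,R_{-\omega/2}\,q_2 .
\]
By the previous subsection, $\limsup\ell(h_n)\le\omega$. Since $\omega$ can be arbitrarily small, Proposition \ref{prop_loc} is proved. \qed

\section{Upper bound for the cost via quasiconformal factorization}\label{sec_up}

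We shall show that a modulus $\delta$ can be doubled at a cost of order $1/\delta$. Repeated doubling then leads to Corollary \ref{cor_base}, and the costs form a geometric series.

We need two classical facts \cite{Ahl}.
\begin{itemize}
\item Each measurable $\nu$ on $\D$ with $\|\nu\|_\infty<1$ is the Beltrami coefficient of a quasiconformal homeomorphism of $\D$ which fixes $O$. This map extends to a homeomorphism of the closed disc. Two maps with the same coefficient on an open set differ there by postcomposition with a conformal map.
\item A $7$-quasiconformal homeomorphism $F$ of $\D$ which fixes $O$ satisfies $|F(z)|\le16|z|^{1/7}$ (Mori's theorem).
\end{itemize}
If $\nu$ has compact support in $\D$, then by reflection the boundary map belongs to $\Diff$. We denote it by the same letter as the map of the disc.

For a curve $\Gamma$ in $\D$, let $|\Gamma|$ be its hyperbolic length and $U(\Gamma)$ its closed hyperbolic $1$-neighborhood.

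\begin{lem}[dilatation along a curve]\label{lem_chain}
Let $F$ be a $7$-quasiconformal homeomorphism of $\D$ which fixes $O$. Suppose that its Beltrami coefficient $\nu$ vanishes outside $U(\Gamma)$, where $\Gamma$ is a rectifiable curve starting at $O$. Then $\ell(F)\le C(1+|\Gamma|)$.
\end{lem}

\begin{proof}
Choose $\eps_0\in(0,1]$ so that the closed hyperbolic disc of radius $\eps_0$ about $O$ does not meet $A_{\delta_0}$. By Mori's theorem and the homogeneity of $\D$, there is $\eps>0$ such that each $7$-quasiconformal homeomorphism of $\D$ takes points at distance at most $\eps$ to points at distance at most $\eps_0$.

The set $U(\Gamma)$ is covered by at most $1+|\Gamma|$ discs of radius $2$ centred on $\Gamma$. Walk along $\Gamma$, visit an $\eps$-net of each of these discs, and return to $O$. This gives points
\[
z_1=O,\ z_2,\ \ldots,\ z_n=O,\qquad d(z_j,z_{j+1})\le\eps,\qquad n\le C(1+|\Gamma|),
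\]
such that the closed discs $D_j$ of radius $\eps$ about the $z_j$ cover $U(\Gamma)$.

Let $F_j$ be a quasiconformal homeomorphism of $\D$ which fixes $O$, with coefficient $\nu$ on $D_1\cup\dots\cup D_j$ and $0$ elsewhere. We take $F_0=\id$ and $F_n=F$. All these maps are $7$-quasiconformal, and $F_j\circ F_{j-1}^{-1}$ is conformal outside $F_{j-1}(D_j)$.

Choose automorphisms $M_j,N_j$ of $\D$ with $M_j(O)=F_{j-1}(z_j)$ and $N_j(O)=F_j(z_j)$. The homeomorphism
\[
Q_j=N_j^{-1}\circ F_j\circ F_{j-1}^{-1}\circ M_j
\]
fixes $O$ and is conformal outside the disc of radius $\eps_0$ about $O$. So $m(Q_j)\ge\delta_0$, and $\ell(Q_j)\le\pi+1$ by Corollary \ref{cor_base}. We have
\[
F=N_n\,Q_n\,(M_n^{-1}N_{n-1})\,Q_{n-1}\cdots(M_2^{-1}N_1)\,Q_1\,M_1^{-1}.
\]
The automorphisms $N_n$ and $M_1$ fix $O$. The automorphism $M_{j+1}^{-1}N_j$ moves $O$ by the distance $d(F_j(z_{j+1}),F_j(z_j))\le1$. By \eqref{mob}, each of them costs at most $2\pi+1$. Hence $\ell(F)\le Cn$.
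\end{proof}

\begin{lem}[doubling of the modulus]\label{lem_double}
If $h$ is univalent on $A_\delta$, $\delta<\infty$, then $h=F^{-1}\circ\tilde h$, where $\tilde h$ is univalent on $A_{2\delta}$ and $\ell(F)\le C(1+1/\delta)$.
\end{lem}

\begin{proof}
Write $\varphi=x+iy$. Let $\vartheta:A_{2\delta}\to A_{\delta/2}$ be the map which preserves $x$, is the identity for $y\le\delta/4$, and takes the interval $\delta/4\le y<2\delta$ affinely onto $\delta/4\le y<\delta/2$. It is $7$-quasiconformal.

Let $\nu$ be the Beltrami coefficient of $(h\circ\vartheta)^{-1}$ on $h(A_{\delta/2})$, extended by zero to $\D$. Let $F$ be a homeomorphism of $\D$ with coefficient $\nu$ which fixes $O$. Then
\[
\tilde h=F\circ h\circ\vartheta:\ A_{2\delta}\to\D\setminus\{O\}
\]
is injective and holomorphic, and it equals $F\circ h$ near $\T$. It remains to estimate $\ell(F)$.

The coefficient $\nu$ vanishes outside $h(S)$, where $S=\{\delta/4\le y\le\delta/2\}$. The ring $A_\delta$ has its own hyperbolic metric
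\[
\frac{\pi\,|d\varphi|}{\delta\sin(\pi y/\delta)} .
\]
In this metric the circle $y=\delta/2$ has length $2\pi^2/\delta$, and $S$ lies within the distance $\log\cot(\pi/8)<1$ of it. Let $\Gamma_0$ be the image of this circle under $h$. By the Schwarz--Pick lemma, $|\Gamma_0|\le2\pi^2/\delta$ and $h(S)\subset U(\Gamma_0)$.

The curve $\Gamma_0$ winds once around $O$. So it meets both halves of a diameter, and $d(O,\Gamma_0)\le|\Gamma_0|$. Joining $O$ to $\Gamma_0$ by a shortest segment, we get a curve $\Gamma$ with $|\Gamma|\le4\pi^2/\delta$, to which Lemma \ref{lem_chain} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm_main}]
Let $h$ be univalent on $A_\delta$. Apply Lemma \ref{lem_double} with the moduli $\delta,2\delta,4\delta,\ldots$ as long as they are smaller than $\delta_0$. The step with modulus $2^j\delta<\delta_0$ costs at most $C(\delta_0+1)/(2^j\delta)$. Corollary \ref{cor_base} applies to the diffeomorphism which remains at the end. Hence
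\[
\ell(h)\le\pi+1+\frac{2C(\delta_0+1)}{\delta}.
\]
For an arbitrary $h\in\Diff$, apply this to both factors in \eqref{round} and let $\delta\to m(h)$.
\end{proof}

\begin{rem}
Up to constants, no analytic system on the circle is cheaper than \eqref{sys}. Let $\ell_{\mathcal F}$ be the cost for the control-linear system defined by any finite family $\mathcal F$ of analytic vector fields. The argument of Section \ref{sec_low}, carried out in a strip where the fields are holomorphic and bounded, gives $1/m(h)\le C_{\mathcal F}(1+\ell_{\mathcal F}(h))$. Hence $\ell(h)\le C'_{\mathcal F}(1+\ell_{\mathcal F}(h))$ for all $h$.
\end{rem}

\section{Cost of steering the ensembles, of training and of the Lie brackets}

\subsection{Finite ensembles and the training problem}

Let $x=(x^1,\ldots,x^N)$ and $y=(y^1,\ldots,y^N)$ be equally ordered ensembles on $\T$. Denote by $\ell(x,y)$ the infimum of the lengths of the controls which steer $x$ to $y$. Denote by $m(x,y)$ the supremum of $m(h)$ over all $h\in\Diff$ with $h(x^i)=y^i$, $i=1,\ldots,N$. Taking the infimum over these $h$ in \eqref{main} we obtain

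\begin{cor}[finite ensembles]\label{cor_ens}
One has $1+\ell(x,y)\asymp1+1/m(x,y)$, with constants independent of $N$, $x$ and $y$.
\end{cor}

\begin{cor}[value of the training problem]\label{cor_bolza}
Let $c:\T\to\T$ be continuous, and let $T=1$ in \eqref{bolza}.

i) Uniformly in $c$, in the finite set $X$ and in $\beta>0$,
\[
J(X,\beta)+\beta\asymp\inf_{h\in\Diff}\left\{\sum_{x\in X}\mathrm{dist}\big(h(x),c(x)\big)^2+\beta\left(1+\frac1{m(h)^2}\right)\right\}.
\]

ii) The quantity $E=\sup_{X,\beta}J(X,\beta)/\beta$ is finite if and only if $c\in\Diff$. In this case $1+E\asymp1+m(c)^{-2}$.
\end{cor}

\begin{proof}
The infimum of $\int_0^1|u|^2dt$ over the controls with $P_1^u=h$ equals $\ell(h)^2$. So i) follows from Theorem \ref{thm_main}, and also $E\le\ell(c)^2/2$.

For ii) it remains to prove the opposite inequality when $E<\infty$. Take increasing finite sets $X_n$ with dense union, $\beta_n=1/n$, and controls $u_n$ for which the functional in \eqref{bolza} is at most $\beta_n(E+1/n)$. Then $\|u_n\|^2_{L^2}\le2(E+1/n)$, and $P^{u_n}_1\to c$ on $\bigcup X_n$. A subsequence of $u_n$ converges weakly to some $u$ with $\|u\|_{L^2}^2\le2E$. End-points of a control-linear system are continuous under weak convergence of controls \cite[Chapter 8]{ASach}. So $P^u_1=c$ on a dense set, and hence everywhere. Thus $\ell(c)^2\le2E$.
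\end{proof}

\subsection{A travelling salesman formula}

Let $\mathcal T(h)$ be the infimum of $|\Gamma|$ over the curves $\Gamma$ starting at $O$ for which $h$ is univalent on the collar $A(U(\Gamma))$. Informally, this is the length of a shortest route which passes near all the obstacles to the univalent continuation of $h$.

\begin{thm}[cost and shortest routes]\label{thm_tsp}
For $h\in\Diff$ one has $1+\ell(h)\asymp1+\mathcal T(h)$.
\end{thm}

Call a subset of $\D$ {\it separated} if the hyperbolic distances between its points are at least $1$.

\begin{lem}\label{lem_count}
A separated subset $Z$ of a compact connected set $K\subset\D$ has at most $C(1+\cp K)$ points.
\end{lem}

\begin{proof}
We may assume that $Z$ has at least two points. Then $K$ meets each circle of radius $r\le1/2$ about a point of $Z$. Let $v$ be a test function for $\cp K$. On such a circle, with the angular coordinate $\theta$,
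\[
1\le\max v^2\le C\int_0^{2\pi}(v^2+v_\theta^2)\,d\theta .
\]
Integrate over $1/4<r<1/2$ and sum over the resulting disjoint rings. We get $\#Z\le C\int_\D(v^2+|\nabla v|^2)$, with the hyperbolic area and gradient. The spectrum of the Laplacian of the hyperbolic plane starts at $1/4$, so $\int v^2\le4\int|\nabla v|^2$. The Dirichlet integral is conformally invariant, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tsp}]
The set $U(\Gamma)$ is covered by at most $1+|\Gamma|$ discs of radius $2$. So $\cp U(\Gamma)\le C(1+|\Gamma|)$, and \eqref{cap} gives $1/m(h)\le C(1+\mathcal T(h))$.

Conversely, let $h$ be univalent on a collar $\D\setminus K$. Let $Z$ be a maximal separated subset of $K$ containing $O$. The open discs of radius $1$ about its points cover the connected set $K$. So the graph which joins points of $Z$ at distance less than $2$ is connected. Going around a spanning tree gives a curve $\Gamma$ with $K\subset U(\Gamma)$ and $|\Gamma|\le4\#Z$. By Lemma \ref{lem_count} and \eqref{cap}, $\mathcal T(h)\le C(1+1/m(h))$. It remains to apply Theorem \ref{thm_main}.
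\end{proof}

\subsection{Flows of the Lie brackets}

The proof of controllability in \cite{AS22} rests on the fact that the fields $\sin k\varphi\,\partial/\partial\varphi$ belong to the Lie algebra of system \eqref{sys}. We can now determine the cost of their flows.

\begin{thm}[cost of a harmonic]\label{thm_br}
Let $h_{k,t}$ be the time-$t$ map of the equation $\dot\varphi=\sin k\varphi$. Uniformly in the integer $k\ge1$ and in $t>0$,
\[
1+\ell(h_{k,t})\asymp1+k^2t+\frac{k}{\log\left(2+\frac1{kt}\right)} .
\]
\end{thm}

\begin{proof}
Put $s=kt$, $r=\tanh(s/2)$ and $\Lambda=\log(1/r)$. Then $1+\Lambda\asymp\log(2+1/s)$. The variable $w=z^k$ satisfies $\dot w=k(w^2-1)/2$, so
\begin{equation}\label{cover}
h_{k,t}(z)^k=\frac{z^k-r}{1-rz^k}.
\end{equation}

{\it Upper bound.} The map $w\mapsto(w-r)/(1-rw)$ takes $\D\setminus[0,r]$ onto $\D\setminus[-r,0]$. It lifts to the $k$-fold coverings of these rings. Hence $m(h_{k,t})\ge\mu(r)/k$, where $\mu(r)=\md(\D\setminus[0,r])$ is the Gr\"otzsch function. By \cite[Section II.2]{LV},
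\[
\log\frac1r<\mu(r)<\log\frac4r,\qquad \mu(r)\,\mu\!\left(\frac{1-r}{1+r}\right)=\frac{\pi^2}2 .
\]
Since $(1-r)/(1+r)=e^{-s}$, we get both $1/\mu(r)\le1/\Lambda$ and $1/\mu(r)\le2(s+\log4)/\pi^2$. We use the first inequality for $s\le1$ and the second for $s\ge1$, and apply Theorem \ref{thm_main}.

{\it Lower bound.} Let $h_{k,t}$ be univalent on a collar $\D\setminus K$. Identity \eqref{cover} holds throughout this collar, and $h_{k,t}$ omits $O$. So $K$ contains the points $z_j=\rho e^{2\pi ij/k}$, where $\rho=r^{1/k}$.

Suppose that $\Lambda\le k$. Then $\rho\ge1/e$ and $1-\rho^2\le2\Lambda/k$. If the indices $j,l$ are at cyclic distance $n$, then
\begin{equation}\label{dist}
\sinh\frac{d(z_j,z_l)}2=\frac{|z_j-z_l|}{1-\rho^2}\ge\frac{2n}{e\Lambda}.
\end{equation}
For $n\ge\Lambda$ this gives $d(z_j,z_l)\ge1$. So $K$ contains a separated set of at least $k/(1+\Lambda)-1$ points. For $\Lambda>k$ this conclusion is trivial.

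Now let $s\ge3$. Then $\Lambda\le3e^{-s}$, and \eqref{dist} gives $d(z_j,z_l)\ge s$ for $j\ne l$. Also $d(O,z_j)\ge d(O,r)=s$. Being connected, $K$ contains points at the distances $0,1,\ldots,\lfloor s/3\rfloor$ from each $z_j$. Together they form a separated set of at least $ks/3$ points.

For $s\le3$ we have $ks\le Ck/(1+\Lambda)$. So in all cases Lemma \ref{lem_count} gives
\[
ks+\frac k{1+\Lambda}\le C(1+\cp K).
\]
We conclude by \eqref{cap} and Theorem \ref{thm_main}.
\end{proof}

\begin{rem}\label{rem_smooth}
For $t=e^{-\sqrt k}$ the diffeomorphisms $h_{k,t}$ converge to the identity in $C^\infty$ as $k\to\infty$, while their cost grows like $\sqrt k$.
\end{rem}

\section{Appendix: proof of Lemma \ref{lem_abel}}

The germs at $x=0$ of the time-one maps of equations \eqref{abel} form a group $\mathcal G$. We first check that it contains all real analytic germs tangent to the identity (compare \cite[Problem 1]{Br}). Then we bound the coefficients.

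In the coordinate $z=1/x$ equation \eqref{abel} reads
\begin{equation}\label{abelz}
\dot z=-a_2(t)-a_3(t)/z .
\end{equation}
In the next two subsections we regard $\mathcal G$ as a group of germs at $z=\infty$. It contains the real translations. A map is called {\it symmetric} if it commutes with complex conjugation, and $\mathbb{H}$ is the upper half-plane.

\subsection{Slit maps belong to $\mathcal G$}

A {\it symmetric arc} is a $C^\infty$ embedding $\gamma:[-1,1]\to\mathbb{C}$ with $\gamma(-s)=\overline{\gamma(s)}$ and $\gamma(s)\in\mathbb{H}$ for $s>0$. Let $g_s:\mathbb{H}\setminus\gamma((0,s])\to\mathbb{H}$ be the conformal map with
\[
g_s(z)=z+B(s)/z+O(z^{-2}),\qquad z\to\infty,
\]
and let $W(s)=g_s(\gamma(s))\in\mathbb{R}$. We call $g_1$ the slit map of $\gamma$.

Loewner's theorem \cite[Section 4.1]{Law} states that, if $B$ is of class $C^1$, then
\[
\partial_sg_s(z)=\frac{B'(s)}{g_s(z)-W(s)},\qquad g_0(z)=z .
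\]
By reflection this holds in a full neighborhood of $\infty$. If $W$ is also of class $C^1$, then $g_s(z)-W(s)$ satisfies \eqref{abelz} with $a_2=W'$ and $a_3=-B'$, and so $g_1\in\mathcal G$. We now prove that $B$ and $W$ are smooth on the closed interval $[0,1]$. The method is the quasiconformal variation of Earle and Epstein \cite{EE}.

After a real affine change of variable we have $\gamma(0)=0$ and $\gamma'(0)=i$. The symmetric arcs
\[
\gamma_s(\xi)=\frac{\gamma(s\xi)}s=\xi\int_0^1\gamma'(\theta s\xi)\,d\theta
\]
depend smoothly on $s\in[0,1]$, and $\gamma_0(\xi)=i\xi$. Extend the velocity $\partial_s\gamma_s$ to a smooth time-dependent vector field with compact support in $\mathbb{C}$, and average it with its mirror image. Its flow $\Psi_s$ is symmetric, equals the identity near $\infty$, and satisfies $\Psi_s(i\xi)=\gamma_s(\xi)$.

The function $q(z)=\sqrt{z^2+1}$ maps $\mathbb{H}\setminus(0,i]$ onto $\mathbb{H}$, and $q(i)=0$. Let $\nu_s$ be the Beltrami coefficient of $\Psi_s\circ q^{-1}$ on $\mathbb{H}$, extended to $\mathbb{C}$ by symmetry. On $\mathbb{H}$ it is the coefficient of $\Psi_s$, composed with $q^{-1}$ and multiplied by a fixed unimodular function. So $s\mapsto\nu_s$ is a smooth curve in the open unit ball of $L^\infty(\mathbb{C})$, with supports in a fixed disc.

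Let $w_s$ be the quasiconformal homeomorphism of $\mathbb{C}$ with coefficient $\nu_s$ and with $w_s(z)=z+b_s/z+O(z^{-2})$ at $\infty$. It is symmetric by uniqueness. By the Ahlfors--Bers theorem \cite[Chapter V]{Ahl}, this normalized solution depends analytically on the coefficient, locally uniformly in $z$. Hence $w_s(0)$ and $b_s$ are smooth in $s$.

The map $w_s\circ q\circ\Psi_s^{-1}$ takes $\mathbb{H}\setminus\gamma_s((0,1])$ conformally onto $\mathbb{H}$ and has the form $z+O(1/z)$. So it equals $g_s(sz)/s$. Therefore the functions
\[
W(s)=s\,w_s(0),\qquad B(s)=s^2\left(b_s+\tfrac12\right)
\]
are smooth on $[0,1]$.

\subsection{Factorization into slit maps}

We use smooth conformal welding \cite{Kir}. Fix $\rho>0$. For each orientation preserving $C^\infty$ diffeomorphism $\kappa$ of the unit circle there is a unique pair $(f,e)$ of conformal maps, of $\{|\zeta|>1\}$ and of $\D$ onto the two sides of a $C^\infty$ Jordan curve, such that
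\[
f=e\circ\kappa\ \text{ on the circle},\qquad f(\zeta)=\rho\zeta+O(1/\zeta)\ \text{ at }\infty .
\]
Both maps are smooth embeddings up to the boundary. If $\kappa$ is symmetric, then by uniqueness so are $f$ and $e$.

Let $G(z)=z+O(1/z)$ be a symmetric holomorphic germ at $\infty$. Choose $\rho$ so that $G$ is injective and holomorphic near $\{|z|\ge\rho\}$. We define three weldings.
\begin{itemize}
\item Put $\kappa_0=\id$, with $f_0(\zeta)=e_0(\zeta)=\rho\zeta$.
\item Put $f_2(\zeta)=G(\rho\zeta)$. Let $e_2$ be a symmetric Riemann map onto the bounded side of the curve $f_2(\partial\D)$, with $e_2'(0)>0$. Then $\kappa_2=e_2^{-1}\circ f_2$ is a smooth symmetric diffeomorphism of the circle which fixes $\pm1$.
\item Let $\kappa_1$ be a smooth symmetric diffeomorphism which equals $\kappa_0$ near $-1$ and $\kappa_2$ near $1$. Let $(f_1,e_1)$ be its welding.
\end{itemize}

For $j=1,2$ we have $\kappa_j=\kappa_{j-1}$ outside a closed arc $I_j$, which is invariant under conjugation and contains exactly one of the points $\pm1$. Define $G_j$ as $f_j\circ f_{j-1}^{-1}$ outside the curve $f_{j-1}(\partial\D)$, and as $e_j\circ e_{j-1}^{-1}$ inside it. The two definitions agree on $f_{j-1}(\partial\D\setminus I_j)$. By Morera's theorem, $G_j$ is a conformal map
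\[
\mathbb{C}\setminus f_{j-1}(I_j)\to\mathbb{C}\setminus f_j(I_j),\qquad G_j(z)=z+O(1/z).
\]
Both deleted sets are symmetric arcs. Being symmetric and injective, $G_j$ takes the upper half of the first domain onto the upper half of the second. By uniqueness of the normalized Riemann map, $G_j$ is the slit map of the first arc followed by the inverse of the slit map of the second. Hence $G_j\in\mathcal G$.

Near $\infty$ we have $G=f_2\circ f_0^{-1}=G_2\circ G_1$, so $G\in\mathcal G$. Composing with translations and returning to the coordinate $x$, we see that $\mathcal G$ contains every real analytic germ $x+O(x^2)$.

\subsection{Bounds for the coefficients}

Let $\mathcal B$ be the real Banach space of bounded symmetric holomorphic functions on $|x|<1$. Put $g_p(x)=x+x^2p(x)$. For $L\in\mathbb{N}$ let $\mathcal B_L$ be the set of those $p\in\mathcal B$ for which $g_p$ is the germ of the time-one map of \eqref{abel} with $|a_2|,|a_3|\le L$. We have just shown that $\mathcal B=\bigcup_L\mathcal B_L$.

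For such coefficients, the solutions starting in the interval $|x|<1/(2L+1)$ stay in $|x|<1$ up to time $1$. By analyticity the time-one map equals $g_p$ on this whole interval. The set of these coefficients is weak-$*$ compact, and the end-points depend continuously on them. So $\mathcal B_L$ is closed. By Baire's theorem some $\mathcal B_L$ contains a ball $\|p-p_0\|\le\eta$.

Put $R=1+\|p_0\|$, so that $|g_{p_0}(x)|\le R|x|$. Let $p$ be symmetric and holomorphic, with $|p|\le\eta/R^2$ on $|x|<R$. Then
\[
g_p\circ g_{p_0}=g_{\tilde p},\qquad \tilde p(x)=p_0(x)+\left(\frac{g_{p_0}(x)}x\right)^2p(g_{p_0}(x)),
\]
and $\tilde p$ lies in that ball. Hence $g_p=g_{\tilde p}\circ g_{p_0}^{-1}$ is a time-one map with $|a_2|,|a_3|\le2L$.

Finally, let $g_n(x)=x+x^2p_n(x)$ converge to the identity on every disc, and fix $\lambda\ge1$. For large $n$ the previous paragraph applies to
\[
\lambda^{-1}g_n(\lambda x)=x+x^2\,\lambda p_n(\lambda x).
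\]
Undoing the scaling, we realize $g_n$ with $|a_2|\le2L/\lambda$ and $|a_3|\le2L/\lambda^2$. Since $\lambda$ is arbitrary, Lemma \ref{lem_abel} follows. \qed

\end{document}
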